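# The BerHu penalty and the size of the selected model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BerHu penalty with concomitant scale is linear on small coefficients and quadratic on large ones. One motivation for it is that the lasso cannot select more than $n$ of the $p$ variables. We ask which numbers of variables BerHu can select. For Gaussian designs with $p\gg n$ and the usual threshold $L=1.345$, it selects either no variable or about 49.4% of them. This holds simultaneously for all responses, loss functions and regularization parameters. Nonempty models of size $o(p)$ first appear at a sharp threshold, $n/p\approx0.735$. When $L$ grows with $p$, we obtain explicit limits for the extreme model sizes at two critical scales of $n$. An exact finite-sample identity shows that the concomitant costs as much as $2p/L$ additional active variables in basis pursuit. We also prove a dimension barrier for the adaptive penalty, valid for arbitrary data-dependent weights.

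## 1 Introduction

A penalized regression method is usually run along a grid of regularization parameters, and a criterion such as BIC then picks one of the fitted models. This presupposes that the path contains models of a suitable size. For the lasso [19] and a generic design, the possible sizes are $0,1,\dots,\min(n,p)$. The upper limit is a drawback when $p>n$, and it was one reason for introducing the elastic net [20].

Owen [16] combined the lasso and ridge penalties in another way. His BerHu penalty passes from linear to quadratic growth at a point set by a threshold $L$ and a concomitant scale. Lambert-Lacroix and Zwald [12] added adaptive weights and proved a grouping inequality, as well as oracle properties for fixed $p$. They motivate the method by problems with many variables and few observations. They take $L=1.345$ and point out that this choice lacks a justification. Combettes and Müller [7] later gave proximal algorithms for this type of criterion. We know of no result on the number of variables that the method can select.

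For polyhedral penalties, the models that occur for some response are called accessible, and they are characterized in [17, 18]. The theory of phase transitions [2, 6, 8] decides whether one given vector can be recovered from Gaussian measurements. Our question concerns all vectors at once, for a penalty that is not polyhedral.

In this paper we show that the accessible sizes of BerHu have a gap above zero. In high dimension, the size of a nonempty model is fixed by $L$ alone. For large $L$ it is close to
$$K=\frac{2p}{L}\log\frac L2 .$$
The accessible sizes begin to spread when $n$ is of order $K/\log\log L$, and they reach $1$ when $n\sim2K$. We compute the limiting profile of both transitions.

The proofs borrow several ideas. We use Gordon's theorem [11] in the manner of [6]. The fact that all projections of a large Gaussian sample look Gaussian comes from projection pursuit [3]. Union bounds for sparse eigenvalues are standard [4]; see [5, 9] for limit theorems on these eigenvalues. One existence proof combines planting [1] with Frieze's use of concentration [10].

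Section 2 describes the penalty and gives the finite-sample identity. Section 3 contains the results on model size, and Section 4 gives numerical values. The proofs are in the Appendix.

## 2 The BerHu penalty

### 2.1 The BerHu norm

Let $X$ be the $n\times p$ design matrix, with columns $x_1,\dots,x_p$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, and $Z$ for a standard normal variable. For $L>0$, put
$$\mathcal B_L(z)=\begin{cases}|z|,&|z|\le L,\\ (z^2+L^2)/(2L),&|z|>L.\end{cases}$$
Given positive weights $w_j$, the adaptive penalty of [12] is
$$\operatorname{pen}_w(\beta)=\inf_{\tau>0}\ \tau\Big(\sum_{j=1}^p\frac1{w_j}+\sum_{j=1}^pw_j\,\mathcal B_L\Big(\frac{\beta_j}{\tau}\Big)\Big).$$
It is a norm (Lemma 1). Owen's penalty, denoted by $\operatorname{pen}$, is the case $w_j\equiv1$. Theorems 1–3 concern this case. Throughout,
$$c=\frac{2p}{L}.$$

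If $\beta\ne0$ has support $S$, Lemma 1 shows that
$$\partial\operatorname{pen}(\beta)=\{u_S\}\times[-1,1]^{S^c},\qquad |u_j|\ge1\ \ (j\in S),\qquad |u_S|^2=|S|+c. \tag{1}$$
The direction of $u_S$ depends on the values of the coefficients, but its length does not.

### 2.2 Accessible models

Consider a minimizer of $\mathcal L(X\beta)+\lambda\operatorname{pen}(\beta)$, where $\lambda>0$ and $\mathcal L$ is any real function, possibly depending on the response. Least squares and Huber's criterion take this form once the intercept and the residual scale are minimized out.

Such a $\beta$ minimizes $\operatorname{pen}$ over $\{b:Xb=X\beta\}$. Equivalently,
$$X^Tr\in\partial\operatorname{pen}(\beta)\quad\text{for some }r\in\mathbb R^n. \tag{2}$$
We call $\beta$ *accessible* if (2) holds, and use the same definition for $\operatorname{pen}_w$. Conversely, an accessible $\beta$ minimizes $|y-X\beta|^2+\lambda\operatorname{pen}(\beta)$ for $y=X\beta+\lambda r/2$.

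Let $k_-$ and $k_+$ be the smallest and largest support sizes of nonzero accessible vectors. Every size between them is accessible (Lemma 2). Accessibility depends only on the row space of $X$. Centering the Gaussian covariates below would therefore only replace $n$ by $n-1$.

### 2.3 The concomitant acts as additional active variables

**Theorem 1.** *Let $n<p$ and let $X$ have independent standard normal entries. For a fixed $\beta$ with $s\ge1$ nonzero coordinates,*
$$\mathbb P[\beta\text{ is accessible}]=\mathbb P\Big[\sqrt{s+c}\;g_0\in\sum_{j=1}^{p-s}[-1,1]\,g_j\Big],$$
*where the $g_j$ are independent $\mathcal N(0,I_{p-n})$ vectors. If $c$ is an integer, this is exactly the probability that a fixed $\beta'\in\mathbb R^{p+c}$ with $s+c$ nonzero coordinates minimizes $\|b\|_1$ subject to $X'b=X'\beta'$, where $X'$ is a standard Gaussian $(n+c)\times(p+c)$ matrix.*

The noiseless recovery probability is thus independent of the amplitudes, although the penalty treats large and small coefficients differently. With $L=1.345$ there are about $1.49p$ additional variables, however small $s$ is.

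## 3 Size of the selected model

Limits are taken as $p\to\infty$, and $n$ and $L$ may depend on $p$. We use one of the following assumptions.

**(D1)** The entries of $X$ are independent standard normal variables.

**(D2)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma$ has unit diagonal, and $n\|\Sigma\|/p\to0$.

Assumption (D2) allows independent blocks of $o(p/n)$ variables, with arbitrarily high correlation inside each block.

Let $t_L$ be the unique positive root of $\mathbb E(Z^2-t^2)_+=2t^2/L$, and define
$$\pi_L=\mathbb P[|Z|>t_L],\qquad \delta_L=\min_{t\ge0}\Big\{\frac{2t^2}{L}+\mathbb E(|Z|-t)_+^2\Big\}.$$

**Theorem 2.** *Let $L$ be fixed.*

*(i) Under (D2), both $k_-/p$ and $k_+/p$ converge in probability to $\pi_L$.*

*(ii) Assume (D1) and $n/p\to\delta$. If $\delta<\delta_L$, there is $\varepsilon>0$ such that $\mathbb P[k_-\ge\varepsilon p]\to1$. If $\delta>\delta_L$, then $\mathbb P[k_-=1]\to1$.*

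In case (i), no rule for choosing $\lambda$ can produce a nonempty sparse model, even from noiseless data. It is natural to increase $L$ instead. Put
$$\ell=\log(L/2)=\log(p/c),\qquad K=c\ell,\qquad J(\kappa)=\kappa\log\kappa-\kappa+1,$$
with $J(0)=1$. For $b\ge0$, let $[\kappa_-(b),\kappa_+(b)]$ be the interval $\{\kappa\ge0:J(\kappa)\le b\}$.

**Theorem 3.** *Assume (D1), $L\to\infty$ and $L/p\to0$.*

*(i) Suppose that $n/(2K)\to a\in(0,\infty)$. If $a>1$, then $\mathbb P[k_-=1]\to1$. If $a\le1$, then*
$$\frac{k_-}{c}\ \xrightarrow{\ \mathbb P\ }\ \sigma_a:=a\,e^{1/a-1}-1 .$$

*(ii) Suppose that $n\log\ell/(2K)\to b\in[0,\infty)$. Then*
$$\frac{k_-}{K}\ \xrightarrow{\ \mathbb P\ }\ \kappa_-(b),\qquad \frac{k_+}{K}\ \xrightarrow{\ \mathbb P\ }\ \kappa_+(b).$$

For $b=0$, every nonempty model has $(1+o_{\mathbb P}(1))K$ variables. This fails for every $b>0$, so the condition $n=o(K/\log\log L)$ is sharp.

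We now turn to the adaptive penalty. Let $w_{\min}$ be the smallest weight and $w_{\rm med}$ the $\lceil p/2\rceil$-th smallest.

**Theorem 4.** *Assume (D1) and $n/p\to0$. With probability tending to one, the following holds for all $L>0$ and all positive weights. If a vector accessible for $\operatorname{pen}_w$ has $k$ nonzero coordinates, with $1\le k\le p/4$, then*
$$n+k\log\frac{ep}{k}\ \ge\ \frac{p\,w_{\min}}{160\,L\,w_{\rm med}^3}.$$

Take $L$ fixed and $w_j=|\tilde\beta_j|^{-\gamma}$, as in [12]. Suppose that the coordinates of the initial estimator $\tilde\beta$ are uniformly bounded and that their median absolute value is of order $n^{-1/2}$. The right-hand side is then at least of order $pn^{-3\gamma/2}$. Hence a fixed nonempty model cannot be selected consistently when $p\gg n^{1+3\gamma/2}$, whatever the loss and $\lambda$. For $\gamma=1$ this is $p\gg n^{5/2}$. There is no conflict with the oracle theorem of [12], in which $p$ is fixed.

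Theorem 4 gives only a necessary condition. We also leave open the limits of $k_\pm/p$ when $L$ is fixed and $0<\delta<\delta_L$.

## 4 Some numerical values

The following values come from solving the scalar equations of Section 3.

| $L$ | 1.345 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Selected fraction $\pi_L$ when $p\gg n$ | 0.494 | 0.202 | 0.046 | 0.008 |
| Threshold $\delta_L$ for $n/p$ | 0.735 | 0.349 | 0.085 | 0.015 |

In Theorem 3(i), the smallest size grows quickly below the threshold: $\sigma_{1/2}\approx0.36$, $\sigma_{1/4}\approx4.02$ and $\sigma_{1/10}\approx809$. In Theorem 3(ii), the limiting interval is approximately $[0.19,2.16]$ for $b=1/2$, and it is $[0,e]$ for $b=1$.

These results give a rule for $L$. When $p\gg n$, solving $n=2K$ shows that a one-variable model requires $L$ to be at least about $4(p/n)\log(p/n)$.

## 5 Appendix

We write w.h.p. for "with probability tending to one". For $v\in\mathbb R^p\setminus\{0\}$, let $t(v)$ be the unique positive root of
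$$\sum_j(v_j^2-t^2)_+=ct^2, \tag{3}$$
and put $N(v)=\#\{j:|v_j|>t(v)\}$ and $\bar N(v)=\#\{j:|v_j|\ge t(v)\}$. Both counts are invariant under scaling of $v$. By Lemma 2,
$$k_-=\min N(v),\qquad k_+=\max\bar N(v), \tag{4}$$
where $v$ ranges over the nonzero vectors $X^Tr$. Equation (3) also gives
$$t(v)^2=\max_S\frac{|v_S|^2}{|S|+c}, \tag{5}$$
with the maximum attained at $S=\{j:|v_j|>t(v)\}$. The function $t$ is the dual norm of $\operatorname{pen}$. Thus $\operatorname{pen}$ belongs to the family of norms of Obozinski and Bach [15], with set function $|S|+c$ for $S\neq\emptyset$.

We use the following standard facts. Put $I(x)=x-1-\log x$.

* The unit sphere of $\mathbb R^m$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^m$ points.
* A Gamma variable $\Gamma_m$ of shape $m$ satisfies $\mathbb P[\Gamma_m\ge mx]\le e^{-mI(x)}$ for $x>1$, and $\mathbb P[\Gamma_m\le mx]\le e^{-mI(x)}$ for $x<1$. Also $\chi^2_n=2\Gamma_{n/2}$ in law. A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
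* Gaussian concentration [13]: for a standard Gaussian vector $g$, a 1-Lipschitz function of $g$ has variance at most 1 and exceeds its mean by $d$ with probability at most $e^{-d^2/2}$. For every Borel set $B$,
$$\mathbb P[g\in B]\ \mathbb P[\operatorname{dist}(g,B)\ge d]\le e^{-d^2/4}. \tag{6}$$
* Gordon's theorem [11, 6]: let $T$ be a subset of the unit sphere of $\mathbb R^p$, and put $\omega(T)=\mathbb E\sup_{u\in T}g^Tu$. If $m\to\infty$ and $\limsup\omega(T)^2/m<1$, then the kernel of a standard Gaussian $m\times p$ matrix misses $T$ w.h.p.

### 5.1 Proof of Theorem 1

The row space of $X$ has the same law as the kernel of a standard Gaussian $(p-n)\times p$ matrix $G$. By (1) and (2), we need the probability that
$$-G_Su_S\in G_{S^c}[-1,1]^{p-s}.$$
The vector $G_Su_S$ is independent of $G_{S^c}$ and has law $\mathcal N(0,(s+c)I_{p-n})$. This proves the formula.

The same argument applies to the $\ell_1$ norm, with $c=0$. Replacing $(n,p,s)$ by $(n+c,p+c,s+c)$ leaves $p-n$ and $p-s$ unchanged, which gives the second claim. ∎

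### 5.2 Proof of Theorem 2

**Step 1. Part (i).** Write $(z^2-t^2)_+=z^2-\min(z^2,t^2)$. By Lemma 3, for each fixed $t$,
$$\frac1p\sum_j\big((x_j^Tr)^2-t^2\big)_+-\frac{2t^2}L\ \xrightarrow{\ \mathbb P\ }\ \mathbb E(Z^2-t^2)_+-\frac{2t^2}L$$
uniformly over unit vectors $r$. Both sides are strictly decreasing in $t>0$, so $t(X^Tr)\to t_L$ uniformly, in probability.

Now bound the indicators of $\{|z|>t_L\pm\varepsilon\}$ by Lipschitz functions, apply Lemma 3 again, and let $\varepsilon\to0$. It follows that $N(X^Tr)/p$ and $\bar N(X^Tr)/p$ converge uniformly to $\pi_L$. We conclude by (4).

**Step 2. The case $\delta<\delta_L$.** Let $U$ be the set of $u$ for which some $S$ with $|S|\le\varepsilon p$ satisfies $|u_S|^2\ge c$ and $\max_{j\notin S}|u_j|\le1$. By (1), it suffices to show that the row space misses $T=\{u/|u|:u\in U\}$. For $g\sim\mathcal N(0,I_p)$, put
$$R^2=\min_{t\ge0}\Big\{ct^2+\sum_j(|g_j|-t)_+^2\Big\},\qquad M=\max_{|S|\le\varepsilon p}|g_S|.$$
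The law of large numbers, which is uniform for bounded $t$, gives $R^2/p\to\delta_L$ in probability. Also $M^2\le p\sqrt\varepsilon+\sum_j(g_j^2-\varepsilon^{-1/2})_+$, so $M^2/p$ is w.h.p. as small as we wish for small $\varepsilon$.

For $u\in U$ and $t\ge0$,
$$|g-tu|\ge\Big(ct^2+\sum_{j\notin S}(|g_j|-t)_+^2\Big)^{1/2}-|g_S|\ge R-2M.$$
Since $(g^Tu/|u|)_+^2=|g|^2-\min_{t\ge0}|g-tu|^2$, we obtain
$$\omega(T)^2\le p-\mathbb E(R-2M)_+^2.$$
For small $\varepsilon$, this gives $\limsup\omega(T)^2/p<1-\delta$. Gordon's theorem applies with $m=p-n$.

**Step 3. The case $\delta>\delta_L$.** The first basis vector $e_1$ is accessible if $\ker X$ misses
$$T=\{h/|h|:\operatorname{pen}(e_1+h)<\operatorname{pen}(e_1)\}.$$
For $h\in T$, $u\in\partial\operatorname{pen}(e_1)$ and $t\ge0$, we have $u^Th\le0$, and hence $g^Th\le|g-tu|$. Minimizing over $u$ and using (1) gives
$$\omega(T)^2\le1+(1+c)t^2+p\,\mathbb E(|Z|-t)_+^2. \tag{7}$$
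For the value of $t$ defining $\delta_L$, the right-hand side is $p\delta_L+O(1)$. Gordon's theorem applies with $m=n$. ∎

### 5.3 Proof of Theorem 3(i)

Here and in the next subsection, $c\to\infty$, $\ell\to\infty$ and $p=ce^\ell$.

For $a>1$, take $t^2=2\ell$ in (7). Since $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$, we get $\omega(T)^2\le(2+o(1))K$, and Gordon's theorem gives $k_-=1$ w.h.p. From now on, $a\le1$.

**Step 1. Lower bound.** We may assume $a<1$. Fix $0<\sigma<\sigma_a$ and a small $\varepsilon>0$, and put $t_\varepsilon^2=2(1-\varepsilon)\ell$.

Take an $e^{-\ell}$-net of the unit sphere of $\mathbb R^n$ with $\exp(O(c\ell^2))$ points. At a net point $r_0$, the number of $j$ with $|x_j^Tr_0|>t_\varepsilon+1$ is binomial with mean $c\exp(\varepsilon\ell-O(\sqrt\ell))$. W.h.p. this number exceeds $ce^{\varepsilon\ell/2}$ at every net point.

By Lemma 3, $\|X\|\le2\sqrt p$ w.h.p. So when $|r-r_0|\le e^{-\ell}$, at most $4pe^{-2\ell}=o(c)$ coordinates of $X^T(r-r_0)$ exceed 1 in absolute value. Consequently, w.h.p., for every unit vector $r$, more than $\sigma c$ coordinates of $X^Tr$ exceed $t_\varepsilon$ in absolute value.

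On this event, $N(X^Tr)=k\le\sigma c$ implies $t(X^Tr)\ge t_\varepsilon$. By (5), some $S$ of size $k$ then satisfies
$$\|X_S\|^2\ge2(1-\varepsilon)\ell(k+c).$$
Use an $\varepsilon$-net of the unit sphere of $\mathbb R^k$ and the $\chi^2_n$ tail bound. The probability that such an $S$ exists is at most
$$\binom pk\Big(\frac3\varepsilon\Big)^k\exp\Big\{-\frac n2I\Big(\frac{2(1-\varepsilon)^3\ell(k+c)}n\Big)\Big\}.$$
Write $k=\nu c$. Uniformly in $\nu\in(0,\sigma]$, the logarithm of this bound is at most
$$K\Big\{\nu-aI\Big((1-\varepsilon)^3\frac{1+\nu}a\Big)+o(1)\Big\}.$$
Moreover,
$$\nu-aI\Big(\frac{1+\nu}a\Big)=a\log\frac{1+\nu}{1+\sigma_a}\le a\log\frac{1+\sigma}{1+\sigma_a}<0.$$
For small $\varepsilon$, the sum of these probabilities over $k\le\sigma c$ therefore tends to zero. Hence $k_->\sigma c$ w.h.p.

**Step 2. A planted design.** Fix $\sigma>\sigma_a$ and let $s=\lfloor\sigma c\rfloor$. Define $\theta>0$ by $aI(1+\theta)=\sigma$. Since $aI(e^{1/a-1})=\sigma_a$, we have $1+\theta>e^{1/a-1}$, and so
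$$a(1+\theta)-\sigma=a\big(1+\log(1+\theta)\big)>1.$$
Take any $\varepsilon>0$ small enough that $a(1+\theta)>(1+2\varepsilon)^2(1+\sigma)$.

Let $B$ be the closed set of matrices for which there are a unit vector $r$ and a set $S$ of size $s$ with
$$|X_S^Tr|\ge(1+2\varepsilon)\sqrt{2\ell(s+c)},\qquad \#\{j:|x_j^Tr|>\sqrt{2\ell}\}\le s+\varepsilon c. \tag{8}$$
Define a law $\mathbb Q$ as follows. Start from a standard Gaussian matrix, draw a uniform set $S$ of size $s$, and add one independent vector $\zeta\sim\mathcal N(0,(\theta/s)I_n)$ to all the columns in $S$.

For nonempty $T$, put $Y_T=|T|^{-1/2}\sum_{j\in T}x_j$. Under $\mathbb Q$, take $r=Y_S/|Y_S|$. The Cauchy–Schwarz inequality gives
$$|X_S^Tr|^2\ge|Y_S|^2=(1+\theta+o_{\mathbb Q}(1))n.$$
The other columns are independent of $r$. The expected number of them with $|x_j^Tr|>\sqrt{2\ell}$ is $O(c/\sqrt\ell)$. Therefore $\mathbb Q[B]\to1$.

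**Step 3. The likelihood ratio.** Adding $\zeta$ to the columns of a fixed set $T$ of size $\rho s$ gives the likelihood ratio
$$\Lambda_T=(1+\theta\rho)^{-n/2}\exp\Big\{\frac{\theta\rho\,|Y_T|^2}{2(1+\theta\rho)}\Big\},\qquad \Lambda_\emptyset=1.$$
The density $\Lambda=d\mathbb Q/d\mathbb P$ is the average of $\Lambda_{S'}$ over all $S'$ of size $s$. Integrating out the columns outside $S$ turns $\Lambda_{S'}$ into $\Lambda_{S\cap S'}$. The proportion of sets $S'$ that contain $T$ is at most $(s/p)^{|T|}$. Thus
$$\mathbb E_{\mathbb Q}[\Lambda\mid S,X_S]\le\sum_{T\subset S}(s/p)^{|T|}\Lambda_T. \tag{9}$$

For nonempty $T\subset S$, the variable $|Y_T|^2/(1+\theta\rho)$ has law $\chi^2_n$ under $\mathbb Q$. There are at most $2^s=e^{o(n)}$ such sets, so these variables are simultaneously at most $n+o_{\mathbb Q}(n)$. By convexity of $I$, uniformly in $T\subset S$,
$$\log\Lambda_T\le\frac n2I(1+\theta\rho)+o_{\mathbb Q}(K)\le\frac{\rho n}2I(1+\theta)+o_{\mathbb Q}(K)=|T|\ell+o_{\mathbb Q}(K).$$
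Since $s/p\le\sigma e^{-\ell}$, the right-hand side of (9) is at most $\exp(o_{\mathbb Q}(K))$. By the conditional Markov inequality, $\mathbb Q[\Lambda\le e^{\varepsilon'K}]\to1$ for every $\varepsilon'>0$. Together with Step 2, this gives $\mathbb P[B]\ge e^{-o(K)}$.

**Step 4. Upper bound.** By (6), w.h.p. $X$ lies within Frobenius distance $o(\sqrt K)$ of a matrix in $B$. Take $r$ and $S$ satisfying (8) for that matrix. Passing to $X$ changes the vector of inner products with $r$ by $o(\sqrt{c\ell})$ in Euclidean norm.

By (5), it follows that $t(X^Tr)\ge(1+\varepsilon)\sqrt{2\ell}$. Only $o(c)$ coordinates change by more than $\varepsilon\sqrt{2\ell}$. Hence
$$k_-\le N(X^Tr)\le(\sigma+\varepsilon+o(1))c.$$
Let $\varepsilon\to0$ and $\sigma\downarrow\sigma_a$. ∎

### 5.4 Proof of Theorem 3(ii)

Steps 1–3 exclude sizes outside the stated interval. Steps 4–5 show that its endpoints are reached.

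**Step 1. Reduction to a net.** Put $A=\log\ell$ and $\eta=1/(A\sqrt\ell)$. Define $t_0$ by $p\,\mathbb P[|Z|>t_0]=AK$. Then $t_0^2\sim2\ell$ and $\eta t_0\to0$. Take an $\eta/2$-net $\mathcal R$ of the unit sphere of $\mathbb R^n$ with
$$\log|\mathcal R|\le n\log(6/\eta)=(b+o(1))K. \tag{10}$$
Every unit vector is a multiple of some $r_0+h$, with $r_0\in\mathcal R$, $h\perp r_0$ and $|h|\le\eta$.

Write $v^0=X^Tr_0$, $v=X^T(r_0+h)$ and $d_j=(t_0-|v_j^0|)_+$. Then
$$\sum_j\big(\max(|v_j|,t_0)-\max(|v_j^0|,t_0)\big)^2\le F(h):=\sum_j\big(|x_j^Th|-d_j\big)_+^2. \tag{11}$$
We claim that w.h.p., for all such $r_0$ and $h$,
$$F(h)\le48\eta^2AK=48c/A=o(c). \tag{12}$$

The function $F$ is convex. The ball of radius $\eta$ in $r_0^\perp$ lies in the convex hull of at most $5^n$ points of $r_0^\perp$ of norm $2\eta$. It suffices to bound $F$ at these points. At each of them, the variables $x_j^Th/(2\eta)$ are independent standard normals, independent of $v^0$.

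For $y\ge0$, direct integration gives
$$\mathbb E\exp\{(|Z|-y)_+^2/4\}\le1+\sqrt2\,e^{-y^2/2}.$$
If $\varphi$ is the normal density, then
$$\mathbb E e^{-d_j^2/(8\eta^2)}\le\mathbb P[|Z|>t_0]+2\varphi(t_0)\int_0^\infty e^{t_0y-y^2/(8\eta^2)}\,dy=(1+O(\eta t_0))\frac{AK}p.$$
Hence $\mathbb E\exp\{F(h)/(16\eta^2)\}\le e^{2AK}$ for large $p$. By Markov's inequality, (12) fails at a given point with probability at most $e^{-AK}$. There are at most $5^n|\mathcal R|=e^{O(K)}$ points and $A\to\infty$, so the claim follows.

**Step 2. Order statistics.** Let $z_1(v)\ge\dots\ge z_p(v)$ be the ordered values of the $v_j^2$. Put
$$T_k=z_1+\dots+z_k,\qquad D_k=T_k-kz_k.$$
Fix $\kappa>0$ and let $k=\lfloor\kappa K\rfloor$. The following statements hold w.h.p., uniformly over $\mathcal R$, by (10) and union bounds.

First, at least $AK/6$ of the $|v_j^0|$ exceed $t_0+1/t_0$, since their number is binomial with mean $(e^{-1}+o(1))AK$. Also, for each fixed $\varepsilon>0$ and large $p$,
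$$\mathbb P[z_k(v^0)>2(1+\varepsilon)\ell]\le\binom pke^{-(1+\varepsilon)k\ell}\le e^{-\varepsilon k\ell}.$$
Consequently,
$$c\,z_k(v^0)=(2+o(1))K. \tag{13}$$

Next, put $H(z)=-\log\mathbb P[Z^2>z]$. Mills' inequalities give
$$1\le2H'(z)\le1+1/z. \tag{14}$$
The variables $H((v_j^0)^2)$ are independent standard exponentials. By lack of memory, $\Gamma=\sum_{i<k}\big(H(z_i(v^0))-H(z_k(v^0))\big)$ is a Gamma variable of shape $k-1$. By (13) and (14),
$$D_k(v^0)=(2+o(1))\Gamma. \tag{15}$$
The Gamma tail bound gives $\Gamma\le AK$ throughout $\mathcal R$. Thus $T_k(v^0)=O(K\ell)$.

Finally, by (12), only $o(K)$ of the differences in (11) exceed $1/t_0$ in absolute value. So both $v^0$ and $v$ have at least $k$ coordinates above $t_0$ in absolute value. Since $\sqrt{T_k}$ is 1-Lipschitz, (11) and (12) yield
$$T_k(v)=T_k(v^0)+o\big(\sqrt c\,\sqrt{K\ell}\big)=T_k(v^0)+o(K). \tag{16}$$

**Step 3. The outer bounds.** For $0<\kappa<\kappa'$, let $k=\lfloor\kappa K\rfloor$, $k'=\lfloor\kappa'K\rfloor$ and
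$$\Delta=\frac{(k+c)T_{k'}-(k'+c)T_k}{k'-k}.$$
Since $z_{k'}\le(T_{k'}-T_k)/(k'-k)\le z_k$, every vector satisfies
$$cz_{k'}-D_{k'}\le\Delta\le cz_k-D_k. \tag{17}$$
By (3), $cz_k(v)-D_k(v)$ has the sign of $z_k(v)-t(v)^2$. Thus $\Delta(v)>0$ implies $N(v)\ge k$, and $\Delta(v)<0$ implies $\bar N(v)<k'$. By (16), $\Delta(v)=\Delta(v^0)+o(K)$ uniformly. Note also that $\kappa I(1/\kappa)=J(\kappa)$.

Suppose that $\kappa<\kappa'<\kappa_-(b)$. Choose $y\in(\kappa',1)$ with $\kappa'I(y/\kappa')>b$. By (10), (15) and the upper Gamma tail, w.h.p. $D_{k'}(v^0)\le(2y+o(1))K$ throughout $\mathcal R$. Then (13) and (17) give
$$\Delta(v)\ge(2-2y-o(1))K>0.$$
Hence $k_-\ge k$ w.h.p.

Suppose instead that $\kappa_+(b)<\kappa<\kappa'$. Choose $y\in(1,\kappa)$ with $\kappa I(y/\kappa)>b$. The lower Gamma tail gives w.h.p. $D_k(v^0)\ge(2y-o(1))K$ throughout $\mathcal R$. Hence $\Delta(v)<0$ for all $v$, and $k_+<k'$ w.h.p.

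This completes the case $b=0$. From now on $b>0$, so that $n\sim2bK/\log\ell\to\infty$.

**Step 4. A tilted tail.** Fix $\kappa>0$ with $J(\kappa)<b$. Consider a probability density $\psi$, relative to the standard exponential law, that is proportional to $e^{(1-\kappa')x}\mathbf 1_{[0,R]}(x)$. Let $\mu$ be the mean of the resulting law, and let $\mathcal E$ be the mean of $\log\psi$ under it. As $R\to\infty$,
$$\mu\to1/\kappa',\qquad \mathcal E\to J(\kappa')/\kappa'.$$
Take $\kappa'$ close to $\kappa$ and $R$ large. We can then arrange $\kappa\mathcal E<b$ together with either $\kappa\mu>1$ or $\kappa\mu<1$, as we choose. Fix such a $\psi$, and any $\varepsilon>0$ small enough that $\kappa\mathcal E<(1-2\varepsilon)b$.

Define $t_1$ by $p\,\mathbb P[|Z|>t_1]=\kappa K$, so that $ct_1^2\sim2K$. Put
$$f(z)=\begin{cases}1,&|z|\le t_1,\\ \psi\big(H(z^2)-H(t_1^2)\big),&|z|>t_1,\end{cases}\qquad \Lambda_r=\prod_jf(x_j^Tr).$$
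Since $\mathbb Ef(Z)=1$, the measure $d\mathbb Q_r=\Lambda_r\,d\mathbb P$ is a probability for each unit vector $r$. Let $v=X^Tr$. Under $\mathbb Q_r$, the three sums
$$\#\{j:|v_j|>t_1\},\qquad \sum_j(v_j^2-t_1^2)_+,\qquad \log\Lambda_r$$
have variances $O(K)$. Their means are $\kappa K$, $(2\kappa\mu+o(1))K$ and $\kappa\mathcal EK$, the second by (14).

Let $B_r$ be the event that the following three conditions hold:

* $\#\{j:|v_j|>t_1\}$ lies in $[(\kappa-\varepsilon)K,(\kappa+\varepsilon)K]$;
* $t(v)-t_1$ has the sign of $\kappa\mu-1$;
* $\log\Lambda_r\le(1-2\varepsilon)bK$.

Chebyshev's inequality and (3) give $\mathbb Q_r[B_r]\to1$. This probability does not depend on $r$.

**Step 5. Second moment.** Let $W=\int\Lambda_r\mathbf 1_{B_r}\,dr$, where $dr$ is the uniform law on the sphere. Then $\mathbb EW\to1$.

Let $q$ be the inner product of two independent uniform unit vectors. Let $C(q)$ be the covariance of $f(Z)$ and $f(Z')$, for standard normals $Z,Z'$ with correlation $q$. With $q_0=1-\ell^{\varepsilon-1}$,
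$$\mathbb EW^2\le\mathbb E\big[(1+C(q))^p\mathbf 1_{|q|\le q_0}\big]+e^{(1-2\varepsilon)bK}\,\mathbb P[|q|>q_0]. \tag{18}$$
The variable $1-q^2$ has law Beta$(\frac{n-1}2,\frac12)$, which stochastically dominates Beta$(\frac{n-1}2,1)$. Hence
$$\mathbb P[|q|>q_0]\le(1-q_0^2)^{(n-1)/2}=e^{-(1-\varepsilon+o(1))bK},$$
and the second term of (18) tends to zero.

Since $f$ is even, its Hermite expansion gives $C(q)=\sum_{i\ge1}\hat f_{2i}^{\,2}q^{2i}$. So $0\le C(q)\le(q/q_0)^2C(q_0)$ for $|q|\le q_0$.

Nelson's inequality [14] states that $\mathbb E[\phi(Z)\phi(Z')]\le(\mathbb E|\phi(Z)|^{1+q_0})^{2/(1+q_0)}$ when the correlation is $q_0\ge0$. We apply it to $\phi=f-1$, which is bounded and vanishes outside a set of Gaussian measure $\kappa K/p=\kappa\ell e^{-\ell}$. This gives
$$p\,C(q_0)=O\Big(K(\kappa\ell e^{-\ell})^{(1-q_0)/(1+q_0)}\Big)=O\big(Ke^{-\ell^\varepsilon/3}\big)=o(n).$$
The first term of (18) is therefore at most $\mathbb E e^{\alpha nq^2}$ for some sequence $\alpha\to0$. The moments of $nq^2$ are bounded by those of $Z^2$, so this is at most $(1-2\alpha)^{-1/2}\to1$. Consequently,
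$$\mathbb P[W>0]\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\to1.$$

Thus w.h.p. some $B_r$ occurs. If $\kappa\mu>1$, then $t(v)>t_1$, and so $k_-\le N(v)\le(\kappa+\varepsilon)K$. If $\kappa\mu<1$, then $t(v)<t_1$, and so $k_+\ge N(v)\ge(\kappa-\varepsilon)K$. Let $\varepsilon\to0$, and let $\kappa$ tend to $\kappa_-(b)$ in the first case and to $\kappa_+(b)$ in the second. ∎

### 5.5 Proof of Theorem 4

We use two events that depend only on $X$ and hold w.h.p.

First, $\mathbb P[|Z|>1/4]>3/4$. By Lemma 3, for every $r\ne0$, more than $3p/4$ indices satisfy $|x_j^Tr|>|r|/4$.

Second, for every set $S$ of any size $k\ge1$,
$$\|X_S\|^2\le\Big(\sqrt n+\sqrt k+2\sqrt{k\log(ep/k)}\Big)^2\le10\big(n+k\log(ep/k)\big). \tag{19}$$
Indeed, $\mathbb E\|X_S\|\le\sqrt n+\sqrt k$, so concentration bounds the total failure probability by $\sum_{k=1}^p(ep/k)^{-k}\to0$.

Now let $u=X^Tr\in\partial\operatorname{pen}_w(\beta)$, where $\beta$ has support $S$ of size $1\le k\le p/4$. Some $j\notin S$ satisfies both $w_j\le w_{\rm med}$ and $|u_j|\ge|r|/4$. Since $|u_j|\le w_j$, we get $|r|\le4w_{\rm med}$. By (20) below,
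$$\frac p{Lw_{\rm med}}\le\frac2L\sum_j\frac1{w_j}\le\frac{|u_S|^2}{w_{\min}}\le\frac{16\,w_{\rm med}^2\|X_S\|^2}{w_{\min}}.$$
Combining this with (19) proves the theorem. ∎

### 5.6 Technical lemmas

**Lemma 1.** *The function $\operatorname{pen}_w$ is a norm. Let $\beta\ne0$ have support $S$, and let $m>0$ be the unique root of $\sum_jw_j(\beta_j^2/m^2-1)_+=(2/L)\sum_j1/w_j$. Then $u\in\partial\operatorname{pen}_w(\beta)$ if and only if*
$$u_j=w_j\operatorname{sign}(\beta_j)\max(1,|\beta_j|/m)\quad(j\in S),\qquad |u_j|\le w_j\quad(j\notin S).$$
*Every such $u$ satisfies*
$$\sum_{j\in S}\frac{u_j^2-w_j^2}{w_j}=\frac2L\sum_{j=1}^p\frac1{w_j}. \tag{20}$$

The equation for $m=L\tau$ is the score equation for the concomitant that appears in [12].

**Proof.** The convex conjugate of $\mathcal B_L$ is $u\mapsto\frac L2(u^2-1)_+$; see also [7]. Hence, for $\tau>0$,
$$u_j\beta_j\le\tau w_j\mathcal B_L(\beta_j/\tau)+\frac{\tau L}2\,\frac{(u_j^2-w_j^2)_+}{w_j},$$
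with equality exactly when $u_j\in w_j\,\partial\mathcal B_L(\beta_j/\tau)$. Consider the symmetric convex body
$$\mathcal D=\Big\{u:\sum_j\frac{(u_j^2-w_j^2)_+}{w_j}\le\frac2L\sum_j\frac1{w_j}\Big\}.$$
Summing over $j$ shows that $u^T\beta\le\operatorname{pen}_w(\beta)$ for $u\in\mathcal D$.

For $\tau=m/L$, the vectors giving equality in every coordinate are those listed in the statement. They satisfy (20) by the definition of $m$. They therefore lie in $\mathcal D$ and give $u^T\beta=\operatorname{pen}_w(\beta)$, and the infimum over $\tau$ is attained at $m/L$.

Thus $\operatorname{pen}_w$ is the support function of $\mathcal D$. Its subgradients at $\beta$ are the maximizers of $u^T\beta$ over $\mathcal D$, and any maximizer must give equality in every coordinate. ∎

**Lemma 2.** *An integer $k\ge1$ is the support size of a vector accessible for $\operatorname{pen}$ if and only if $N(v)\le k\le\bar N(v)$ for some nonzero $v$ in the row space of $X$. These integers form an interval.*

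**Proof.** If $u\in\partial\operatorname{pen}(\beta)$ and $\beta\ne0$ has support $S$, then (1) gives $t(u)=1$ and
$$\{j:|u_j|>1\}\subset S\subset\{j:|u_j|\ge1\}.$$
Conversely, put $u=v/t(v)$ and take any $S$ between these two sets. Let $\beta$ equal $u$ on $S$ and vanish elsewhere. Lemma 1 applies with $m=1$ and gives $u\in\partial\operatorname{pen}(\beta)$.

Since $t$ is continuous, the sets $\{\bar N<k\}$ and $\{N>k\}$ are open. If an intermediate size $k$ were missing, they would disconnect the projective space of the row space, which is impossible. ∎

**Lemma 3.** *Under (D2), for every Lipschitz function $f$,*
$$\sup_{|r|=1}\Big|\frac1p\sum_jf(x_j^Tr)-\mathbb Ef(Z)\Big|\xrightarrow{\ \mathbb P\ }0,\qquad \sup_{|r|=1}\Big|\frac{|X^Tr|}{\sqrt p}-1\Big|\xrightarrow{\ \mathbb P\ }0.$$

**Proof.** We may assume that $f$ is 1-Lipschitz. Both $\Phi(v)=p^{-1}\sum_jf(v_j)$ and $\Phi(v)=|v|/\sqrt p$ are then $p^{-1/2}$-Lipschitz. For a unit vector $r$, we have $X^Tr\sim\mathcal N(0,\Sigma)$. The mean of the first function is $\mathbb Ef(Z)$. The mean of the second tends to 1, because its second moment is 1 and its variance is at most $\|\Sigma\|/p$.

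Each function deviates from its mean by more than $\varepsilon$ with probability at most $2\exp\{-\varepsilon^2p/(2\|\Sigma\|)\}$. By (D2), w.h.p. no such deviation occurs on an $\varepsilon$-net of the sphere. Taking $\varepsilon=1/4$ for the second function gives $\|X\|\le2\sqrt p$. Then $r\mapsto\Phi(X^Tr)$ is 2-Lipschitz, so the deviation is at most $3\varepsilon$ on the whole sphere. ∎

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. FOCS*, 2008.

[2] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[3] P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115, 2018.

[4] J. Blanchard, C. Cartis and J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Rev.* 53, 2011.

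[5] T. Cai, T. Jiang and X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.* 31, 2021.

[6] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[7] P. Combettes and C. Müller. Perspective maximum likelihood-type estimation via proximal decomposition. arXiv:1805.06098.

[8] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.

[9] Z. Dong, T. Jiang, T. Pham and J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

[10] A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

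[12] S. Lambert-Lacroix and L. Zwald. The BerHu penalty and the grouped effect. arXiv:1207.6868. See also: The adaptive BerHu penalty in robust regression. *J. Nonparametr. Stat.* 28, 2016.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[14] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[15] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240.

[16] A. Owen. A robust hybrid of lasso and ridge regression. *Contemp. Math.* 443, 2007.

[17] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106.

[18] A. Sepehri and N. Harris. The accessible lasso models. *Statistics* 51, 2017.

[19] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58, 1996.

[20] H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67, 2005.
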